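# On the Gain of Enhanced Composite Coding for Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enhanced composite coding for index coding imposes the link constraints on the sum over all decoding choices, whereas the original scheme imposes them on each choice. The largest factor by which this change can enlarge the rate region is studied. For centralized problems with $n$ messages, the factor is shown to be $\Theta(\log n/\log\log n)$, and this order is attained by the symmetric rate. For the distributed schemes without cooperative compression, the factor is $O(M\log n/\log\log n)$ when $M$ servers are active, and it is $\Omega(n^{1/30})$ on a family of problems with many servers. A variant of that family separates the fractional scheme from the all-server scheme by a factor $\Omega(n^{1/30})$.

## I. Introduction

In index coding [1], messages are broadcast to receivers that already know some of them. Composite coding, due to Arbabjolfaei et al. [2], is a random coding scheme for this problem in which each receiver chooses a set of messages to decode. Sadeghi, Arbabjolfaei, and Kim [3] extended it to several servers. Liu, Sadeghi, Arbabjolfaei, and Kim [4] then enhanced it by splitting every message across all decoding choices. On a centralized problem with six messages, the enhancement raises the symmetric rate from $0.2963$ to $0.2987$. On a distributed problem with four messages, it raises the sum-rate from $23$ to $24$.

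Later work added cooperative compression [5], receiver-specific server groups [6], a third layer of binning [7], and more general auxiliary variables [8], each with small examples of strict improvement. To our knowledge, it has not been determined whether the gain of the enhancement is bounded. Results on graph-theoretic schemes suggest that it might be. Fractional local coloring [9] improves on fractional clique covering by a factor of at most $e$ [10], even when it is combined with partitioning [11].

The main objective of this paper is to determine how much the enhancement can gain. With one server, the largest gain has order $\log n/\log\log n$ (Theorems 1 and 2). With many servers, the gain can be polynomial in $n$ (Theorem 3). Both lower bounds hold even if the original scheme may divide each link freely among the decoding choices and ignore receivers that it is not serving. The authors of [4] also asked whether their fractional scheme ever improves on their all-server scheme. We show that it can do so by a polynomial factor (Corollary 2).

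These results are asymptotic comparisons between inner bounds, and the constants are not optimized. The results for several servers concern schemes without the cooperative compression of [5].

We write $[n]=\{1,\ldots,n\}$ and $R(L)=\sum_{j\in L}R_j$. The *average rate* of a tuple $\mathbf R$ is $R([n])/n$.

## II. System Model and Problem Setup

Receiver $i\in[n]$ wants message $i$ and knows the messages in $A_i\subseteq[n]\setminus\{i\}$. Server $J\subseteq[n]$ stores the messages in $J$ and has a broadcast link of capacity $C_J$. It is *active* if $C_J>0$. In the *centralized* problem, the only active server is $[n]$, its capacity is $1$, and we omit the subscript $J$.

All the inner bounds considered here are built from the following object.

**Definition 1.** A *component* consists of message rates $R_i\ge0$, composite rates $S_{K,J}\ge0$ for $\emptyset\ne K\subseteq J$, and decoding sets $D_i$ with $i\in D_i\subseteq[n]\setminus A_i$, such that
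$$
R(L)\le\sum_{K\subseteq D_i\cup A_i:\ K\cap L\ne\emptyset}\ \sum_{J\supseteq K}S_{K,J},\qquad L\subseteq D_i,\ i\in[n]. \tag{1}
$$
A set $K\subseteq D_i\cup A_i$ is *usable* by receiver $i$. The *load* on receiver $i$ at server $J$ and the *size* at server $J$ are, respectively,
$$
c_{i,J}=\sum_{K\not\subseteq A_i}S_{K,J},\qquad s_J=\sum_K S_{K,J}.
$$

Each region below consists of the sums $\mathbf R=\sum_z\mathbf R(z)$ over finite families of components, indexed by $z$, that satisfy the stated constraint.

| Region | Constraint for every server $J$ |
|---|---|
| $\mathscr R_{\rm CC}$ | $\max_i c_{i,J}(z)\le\lambda_zC_J$ for all $z$, where $(\lambda_z)$ is a probability vector independent of $J$ |
| $\mathscr R^{(e)}_{\rm CC}$ | $\max_i\sum_z c_{i,J}(z)\le C_J$ |
| $\mathscr R_{\rm split}$ | $\sum_z\max_{i:R_i(z)>0}c_{i,J}(z)\le C_J$ |
| $\mathscr R_0$ | $\sum_z s_J(z)\le C_J$ |

All four regions are convex and closed under decreasing the rates. Up to boundary points, $\mathscr R_{\rm CC}$ is the original composite coding region with time sharing [2], [3, Section IV-B]. Likewise, $\mathscr R^{(e)}_{\rm CC}$ is the enhanced (all-server) region of [4, Sections III-B and IV-A], since components with the same decoding sets can be added.

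The region $\mathscr R_{\rm split}$ gives each component its own share of each link and ignores receivers of rate zero. It contains $\mathscr R_{\rm CC}$ and the region obtained by server partitioning in [3, Section IV-C]. The region $\mathscr R_0$ is a tool for the proofs.

**Definition 2.** The *gain* of a problem is the least $\gamma$ such that $\mathscr R^{(e)}_{\rm CC}\subseteq\gamma\,\mathscr R_{\rm CC}$. The largest gain of a centralized problem with $n$ messages is denoted by $\gamma(n)$.

The gain is always at most $n$. Indeed, every achievable tuple has $R_i\le\bar C_i:=\sum_{J\ni i}C_J$, and serving one message at a time achieves $R_i=\bar C_i/n$ for all $i$.

We use two operations that preserve (1).

- To *restrict* a component to $V\subseteq[n]$, set the message rates outside $V$ to zero and replace $D_i$ by $(D_i\cap V)\cup\{i\}$. Move the composite rate of each $K$ to $K\cap V$, discarding it if this set is empty. No load increases.
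- Components restricted to pairwise disjoint sets add up to a single component. Each receiver in one of the sets keeps the decoding set of that summand, and every other receiver takes $D_i=\{i\}$.

## III. Upper Bounds

We first show that, within one component, a bound on the loads can be turned into a bound on the size at the cost of a factor $e$. This is an analogue for composite coding of the bound on fractional local coloring in [10]; see also [9].

**Lemma 1.** *Suppose that a component has $c_{i,J}\le\lambda_J$ for all $J$ and all $i$ with $R_i>0$. Then some component with the same message rates has $s_J\le e\lambda_J$ for all $J$. In particular, $\mathscr R_{\rm split}\subseteq e\,\mathscr R_0$.*

*Proof:* Put $D_i=\{i\}$ whenever $R_i=0$, and treat each server separately. If $\lambda_J=0$, delete its composite indices. Otherwise, take independent Poisson variables $N_K$ with means $S_{K,J}/\lambda_J$, and let $\tilde K$ be the union of the sets $K$ with $N_K\ge1$. Give each nonempty $K'\subseteq J$ the new rate $e\lambda_J\mathsf P\{\tilde K=K'\}$. The new size is at most $e\lambda_J$.

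Fix $i$ with $R_i>0$. For $K\not\subseteq A_i$, consider the event that $N_K=1$ and $N_{K'}=0$ for every other $K'\not\subseteq A_i$. These events are disjoint, and the event for $K$ has probability
$$
\frac{S_{K,J}}{\lambda_J}\,e^{-c_{i,J}/\lambda_J}\ge\frac{S_{K,J}}{e\lambda_J}.
$$
On this event, $\tilde K\setminus A_i=K\setminus A_i$. Hence the right side of (1) does not decrease for any $L\subseteq D_i$. ∎

The same merging cannot be applied across components, because they carry different parts of the same message. We instead sample components at several scales and keep the messages that are covered exactly once. Sampling of this kind is familiar from the unique coverage problem [12].

**Theorem 1.** *Consider a problem with $M\ge1$ active servers, and let $m\ge2$ be an integer.*

*(a) If $\mathbf R\in\mathscr R^{(e)}_{\rm CC}$ and each $R_i$ is either zero or at least $M\bar C_i/m^m$, then $\mathbf R\in261Mm\,\mathscr R_{\rm CC}$.*

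*(b) If $m^m\ge n$, then the gain is at most $262Mm$.*

*Proof:* Write $\mathbf R=\sum_z\mathbf R(z)$ as in the definition of $\mathscr R^{(e)}_{\rm CC}$. Inactive servers carry no composite rate. Define the normalized load
$$
c_i(z)=\frac1M\sum_{J\text{ active}}\frac{c_{i,J}(z)}{C_J},
$$
so that $\sum_zc_i(z)\le1$. For $R_i>0$, put $\rho_i(z)=R_i(z)/R_i$. For integers $b\ge1$, let
$$
V_{z,b}=\{i:\ R_i>0,\ \ m^{-b}<\rho_i(z)\le m^{1-b},\ \ c_i(z)\le2\rho_i(z)\}.
$$
The components with $c_i(z)>2\rho_i(z)$ carry at most half of $R_i$. Thus
$$
\sum_{(z,b):\ i\in V_{z,b}}R_i(z)\ge R_i/2. \tag{2}
$$

Let *piece* $(z,b)$ be component $z$ restricted to $V_{z,b}$, with all rates multiplied by $m^b$. Its normalized load on receiver $i$ is some $\ell_i(z,b)\le m^bc_i(z)$. If $\ell_i(z,b)>0$, then some $j\in V_{z,b}$ lies outside $A_i$. Applying (1) at receiver $j$ with $L=\{j\}$ gives
$$
m^{-b-m}M\bar C_j<R_j(z)\le\sum_{J\ni j}c_{i,J}(z)\le M\bar C_j\,c_i(z).
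$$
So $\ell_i(z,b)>0$ implies $m^bc_i(z)>m^{-m}$. It follows that
$$
\sum_bm^{-b}\min\{\ell_i(z,b),m\}\le(m+1)c_i(z)+2c_i(z)\le3m\,c_i(z). \tag{3}
$$
Here the first term accounts for the at most $m+1$ values of $b$ with $m^{-m}<m^bc_i(z)\le m$. The second bounds the geometric series over larger $b$.

Select each piece $(z,b)$ independently with probability $m^{-b}/8$. A selected piece *keeps* $i\in V_{z,b}$ if the following two conditions hold:

- no other selected piece $(z',b')$ has $i\in V_{z',b'}$;
- the other selected pieces put a total normalized load of less than $m$ on $i$.

Both conditions are independent of the selection of $(z,b)$. The first fails with probability at most $\sum_{z'}\rho_i(z')/8=1/8$. By (3) and Markov's inequality, the second fails with probability at most $3/8$.

Restrict each selected piece to the messages it keeps, and add the results to obtain one component. A kept receiver has normalized load at most $2m$ from its own piece, and at most $3m$ in all. Its load at server $J$ is therefore at most $3MmC_J$. By Lemma 1, the rate tuple of this component lies in $3eMm\,\mathscr R_{\rm CC}$. By (2), its expected $i$th coordinate is at least $R_i/32$. Convexity and $96e<261$ prove (a).

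For (b), apply (a) to the coordinates with $R_i\ge M\bar C_i/n$. The remaining coordinates form a tuple in $M\mathscr R_{\rm CC}$, by serving one message at a time. ∎

## IV. Lower Bound for the Centralized Case

**Theorem 2.** *For every integer $h\ge2$, there are a centralized problem with $n\le h^{768h}$ messages and a number $r>0$ with the following properties. The symmetric rate $r/4$ is achieved in $\mathscr R^{(e)}_{\rm CC}$, whereas every tuple in $\mathscr R_{\rm split}$ has average rate at most $28r/h$.*

The problem has $h$ levels of messages. In the enhanced scheme, a message of level $t$ is spread over $\kappa^t$ components, and all levels share one family of *direct* composite indices. To use a direct index, a receiver must remove a few interfering messages by means of *helper* indices.

A single component must decode these interfering messages in full, and it can afford the helper indices for only a few of the $\kappa^t$ ways of doing so. Each level then needs the direct rate to be concentrated on a different scale, and the sharing between levels is lost.

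### A. Construction

Put
$$
d=2h^2,\qquad\Lambda=4h^2d,\qquad\kappa=h\Lambda^2+1,\qquad T=\kappa^h.
$$
Choose primes $p\in[T^5,2T^5]$ and $q\in[Tp/d,\,2Tp/d]$, and let $r=1/(Tp)$. Then $d<T<p<q$. We call the elements of $[T]$ *positions* and regard them as elements of both $\mathbb F_p$ and $\mathbb F_q$.

*Messages.* For each level $t\in[h]$, partition $[T]$ into intervals of length $\kappa^t$, called *blocks*. Also partition it into intervals of length $T/\kappa^t$, called *strips*. A *label* is a tuple $(U,Y,k,\alpha,\eta)$, where

- $U$ is a block and $Y$ is a strip of the same level;
- $k\in[d]$;
- $\alpha$ and $\eta$ are polynomials of degree at most one over $\mathbb F_p$ and $\mathbb F_q$, respectively.

A *window* is a pair $\omega=(\eta_0,\eta_1)$ of polynomials of degree at most one over $\mathbb F_q$. It *covers* the polynomials $\eta_0+x\eta_1$, $x\in[p]$. A message is a label together with a window.

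Each level has $T$ pairs $(U,Y)$, so all levels contain equally many messages. Since $q\le T^6$ and $\kappa\le h^{16}$, we have $n=hTdp^2q^6\le T^{48}\le h^{768h}$.

*Sites and mates.* There are *direct sites* $(z,a)\in[T]\times\mathbb F_p$ and *helper sites* $\langle z,b\rangle\in[T]\times\mathbb F_q$. The sites of a label, or of a message with that label, are $(z,\alpha(z))$ and $\langle z,\eta(z)\rangle$ for $z\in U$. A label has at most $2T$ sites. For fixed $U$ and uniform $(\alpha,\eta)$, any two distinct sites $\xi,\xi'$ satisfy
$$
\mathsf P\{\xi\text{ and }\xi'\text{ are both sites of the label}\}\le p^{-2}. \tag{4}
$$

For $z\in U$, the *$z$-mates* of a message are obtained by replacing $k$ with some $k'\ne k$ and adding the polynomial $(k'-k)(X-z)$ to both $\alpha$ and $\eta$. The block, strip, and window are unchanged. This partitions the messages whose block contains $z$ into *$z$-groups* of size $d$. Two $z$-mates share their two sites in position $z$ and no other site.

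*Side information.* Define the following sets of messages.

- $F(z,a,y)$ consists of the messages that have the direct site $(z,a)$ and whose strip contains $y$.
- $H(z,b,U,k)$, for $z\in U$, consists of the messages that have the helper site $\langle z,b\rangle$, block $U$, and third entry $k$.

Membership in these sets depends only on the label.

Consider receiver $i=(U,Y,k,\alpha,\eta,\omega)$. At its site $(z,\alpha(z))$, it *reads* the sets $F(z,\alpha(z),y)$, $y\in Y$. At its site $\langle z,\eta(z)\rangle$, it reads the sets $H(z,\eta(z),U,k')$, $k'\ne k$. A message is *visible* to $i$ if its block is $U$ or its own polynomial $\eta$ is covered by $\omega$.

The side information $A_i$ consists of all messages except $i$, the mates of $i$, and the visible messages that lie in no set read by $i$.

### B. Rate of Enhanced Composite Coding

Use one component for each position $z$. It gives composite rate $1$ to every $F(z,a,y)$ and composite rate $T/|U|$ to every $H(z,b,U,k)$. A message with $z\in U$ has rate $|Y|=T/|U|$, and its receiver decodes its $z$-group. Every other message has rate zero and $D_i=\{i\}$.

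A set read by $i$ in position $z$ contains only members of $A_i$ and of the $z$-group of $i$, so it is usable. The direct sets read by $i$ contain $i$ and have total rate $|Y|$. The $z$-mates of $i$ lie in distinct helper sets read by $i$, each of rate $|Y|$. Hence (1) holds. Summed over the components, every message has rate $|U||Y|=T$.

The total load on $i$ has three parts.

- All the direct sets together contribute at most $T^2p$.
- The helper sets of the block of $i$ contribute at most $Tqd\le2T^2p$.
- A helper set $H(z,b,U',k')$ of another block contributes only if $b=\eta'(z)$ for some $\eta'$ covered by $\omega$. This gives at most $Tpd$ per block. There are at most $T/(\kappa-1)\le T/d$ blocks, so the total is at most $T^2p$.

Dividing all rates by $4T^2p$ gives the symmetric rate $r/4$.

### C. Structure of a Composite Index

Fix an arbitrary component with $\sum_KS_K\le1$. By (1), $R(D_i)\le1$ for every $i$. Call message $j$ *large* if $R_j\ge r/h$.

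The *trace* $\mathcal T$ of a set $K$ consists of the labels carried by more than $h/r$ large messages of $K$. Let $\mathcal T^U$ be the set of labels in $\mathcal T$ with block $U$. Let $\mathcal T^\omega$ be the set of labels in $\mathcal T$ whose polynomial $\eta$ is covered by $\omega$. A *common site* of a set of labels is a site of every label in it. In particular, every site is common to the empty set.

**Definition 3.** Let $j=(U,Y,k,\alpha,\eta,\omega)$ and $z\in U$. The set $K$ is *$z$-helping for $j$* if $\langle z,\eta(z)\rangle$ is the unique common site of $\mathcal T^U$. It is *$z$-direct for $j$* if

- $(z,\alpha(z))$ is the unique common site of $\mathcal T^U$;
- all labels in $\mathcal T^U$ have strip $Y$; and
- $(z,\alpha(z))$ is the unique common direct site of $\mathcal T^\omega$.

**Lemma 2.** *For every $K$ there is a set $E_K$, containing at most a fraction $r/(4h)$ of all messages, such that the following hold for every large $j\in K\setminus E_K$.*

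*(a) If $K$ is usable by $j$, then $K$ is $z$-direct for $j$ for some $z$.*

*(b) If $K$ is usable by a $z$-mate of $j$, then $K$ is $z$-direct or $z$-helping for $j$.*

*Proof:* First fix $(U,Y,k,\omega)$, and consider the receivers obtained by varying $(\alpha,\eta)$. All those having a given site read the same sets there. Say that the site *catches* the labels in those sets. A label can be caught only by one of its own sites.

Put $\mathcal T'=\mathcal T^U\cup\mathcal T^\omega$. If $K$ is usable by such a receiver $i$, then every label in $\mathcal T'$ is caught by some site of $i$. Otherwise, all messages with that label would lie outside $A_i$. Those in $K$ would then belong to $D_i$, giving $R(D_i)>1$.

Call $i$ *irregular* if it can use $K$ but no single site of $i$ catches all of $\mathcal T'$. We count irregular receivers by the standard branching argument for intersecting families [13]. There are none if $\mathcal T'$ is empty. Otherwise, fix a label $\lambda\in\mathcal T'$. For each site $\xi$ of $\lambda$ that does not catch all of $\mathcal T'$, fix a label $\lambda_\xi\in\mathcal T'$ that it misses.

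An irregular receiver has a site $\xi$ that catches $\lambda$ and a different site that catches $\lambda_\xi$. There are at most $4T^2$ such pairs of sites. By (4), at most a fraction $4T^2/p^2$ of the receivers are irregular.

Let $\Phi_U$ be the set of polynomials $\eta$ that occur in $\mathcal T^U$ with at least two different polynomials $\alpha$. Put $j=(U,Y,k,\alpha,\eta,\omega)$ in $E_K$ in each of the following cases. Probabilities refer to a uniformly chosen message.

1. Message $j$ or one of its mates is irregular. Each message has fewer than $dT$ mates, so this has probability at most $4dT^3/p^2$.
2. Message $j$ is a large member of $K$ whose label is not in $\mathcal T$. There are $q^4$ windows, so this has probability at most $h/(rq^4)\le p^{-2}$.
3. The label of $j$ is in $\mathcal T^U$, and $\mathcal T^U$ has at least two common sites. By (4), this has probability at most $p^{-2}$.
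4. The label of $j$ is in $\mathcal T^U$ and $\eta\notin\Phi_U$. Then $U$ and $\eta$ determine $\alpha$, so this has probability at most $p^{-2}$.
5. The label of $j$ is in $\mathcal T^U$, this set has a common direct site, $\eta\in\Phi_U$, and $\omega$ covers no member of $\Phi_U$.

For the last case, fix $U$ and let $\phi>0$ be the density of $\Phi_U$. The $p$ polynomials covered by a random window are uniform and pairwise independent. By Chebyshev's inequality, they all miss $\Phi_U$ with probability at most $1/(p\phi)$. Since $\alpha$, $\eta$, and $\omega$ are independent, case 5 has probability at most $p^{-1}\cdot\phi\cdot(p\phi)^{-1}=p^{-2}$.

The five probabilities sum to at most $5dT^3/p^2$. This is at most $r/(4h)$ because $p\ge T^5\ge20dhT^4$.

Now let $j\in K\setminus E_K$ be large, and let $K$ be usable by $i$, where $i$ is $j$ or a mate of $j$. By case 1, a single site $\xi$ of $i$ catches all of $\mathcal T^U\cup\mathcal T^\omega$. By case 2, this set includes the label of $j$, so $\xi$ is a site of $j$. By case 3, $\xi$ is the unique common site of $\mathcal T^U$.

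If $i=j$, then $\xi$ is direct, because $j$ belongs to no helper set that it reads. If $i$ is a $z$-mate of $j$, then $\xi$ is in position $z$. If $\xi$ is a helper site, then $K$ is therefore $z$-helping for $j$.

It remains to check the last two conditions of Definition 3 when $\xi$ is direct. Every strip occurring in $\mathcal T^U$ meets $Y$ and has the same level, so it equals $Y$. By cases 4 and 5, $\omega$ covers a member of $\Phi_U$. Hence $\mathcal T^\omega$ contains two labels with different polynomials $\alpha$. These share at most one direct site, which must be $\xi$. ∎

### D. Rate of a Single Component

**Lemma 3.** *Every component of size at most $1$ has average rate at most $10r/h$.*

*Proof:* Let $j=(U,Y,k,\alpha,\eta,\omega)$ be a uniformly chosen message. Its level is uniform, and given the level, its entries are independent and uniform.

*Step 1: Averages.* Let $\sigma_j(z)$ and $\tau_j(z)$ be the total composite rates of the sets that are $z$-direct and $z$-helping for $j$, respectively. Let $\sigma_j$ and $\tau_j$ be their sums over $z\in U$. Let $\epsilon_j$ be the total rate of the sets $K$ with $j\in E_K$.

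The family of $z$-direct sets does not depend on $k$ or $\eta$, and it is the same for all members of a $z$-group. The family of $z$-helping sets depends only on $U$, $\eta$, and $z$.

Let $\mu_\omega(z)$ be the total rate of the sets $K$ for which $\mathcal T^\omega$ has exactly one common direct site and this site is in position $z$. Then $\sum_z\mu_\omega(z)\le1$. Given $U$ and $\omega$, a set $K$ is $z$-direct for at most one of the $|U|p$ values of $(Y,\alpha(z))$. Therefore
$$
\mathsf E_{Y,\alpha}\,\sigma_j(z)\le\frac{\mu_\omega(z)}{|U|p}=r\,\frac{T}{|U|}\,\mu_\omega(z). \tag{5}
$$
Averaging (5) over the $T/|U|$ blocks of a level gives the first bound in
$$
\mathsf E\,\sigma_j\le r,\qquad\mathsf E_\eta\,\tau_j\le\frac1q\le dr,\qquad\mathsf E\,\epsilon_j\le\frac r{4h}. \tag{6}
$$
The second holds because $K$ and $U$ determine the helper site in Definition 3. The third follows from Lemma 2.

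*Step 2: Good messages.* Call $j$ *good* if
$$
R_j\ge r/h,\qquad R_j\ge4\epsilon_j,\qquad R_j>\sigma_j/h,\qquad\tau_j\le hdr.
$$
By (6), each of the first three conditions excludes a contribution of at most $r/h$ to $\mathsf ER_j$.

If the first two conditions hold, then (1) with $L=\{j\}$ and Lemma 2(a) give $R_j\le\sigma_j+\epsilon_j$, so $R_j\le\frac43\sigma_j$. The fourth condition fails with probability at most $1/h$ over $\eta$, and $\sigma_j$ does not depend on $\eta$. It therefore excludes a further contribution of at most $4r/(3h)$. In all, the messages that are not good contribute at most $13r/(3h)$.

*Step 3: Weak positions.* For a good message $j$, call $z\in U$ *weak* if $\tau_j(z)<R_j/4$. Let $f_j$ be the total rate of the sets $K\ni j$ that are usable by $j$ and are $z$-direct for $j$ with $z$ weak. Put $f_j=0$ if $j$ is not good. We claim that
$$
\mathsf Ef_j\le r/h. \tag{7}
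$$

Fix a $z$-group $G$, and let $\sigma$ be the common value of $\sigma_j(z)$ on $G$. Fix a set $K$. Let $G'$ consist of the good members of $G\cap K$ that can use $K$ and for which $z$ is weak.

If $i\in G'$, then $L=G'\setminus\{i\}$ is contained in $K\setminus A_i$, and hence in $D_i$. Applying Lemma 2(b) to every set counted on the right side of (1) gives
$$
R(L)\le\sigma+\sum_{j\in L}\bigl(\tau_j(z)+\epsilon_j\bigr)\le\sigma+\tfrac12R(L).
$$
Thus $R(L)\le2\sigma$. Every member of $L$ has rate greater than $\sigma/h$, so $|L|<2h$ and $|G'|\le2h$.

Consequently, position $z$ contributes at most $2h\sigma=h^{-1}\sum_{j\in G}\sigma_j(z)$ to $\sum_{j\in G}f_j$. Summing over all positions and groups and using (6) proves (7).

*Step 4: The other positions.* If $\tau_j\le hdr$, put
$$
Z(U,\eta)=\{z\in U:\ \tau_j(z)\ge r/(4h)\},
$$
and otherwise put $Z(U,\eta)=\emptyset$. In either case $|Z(U,\eta)|\le\Lambda$. Define
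$$
g_j=\min\Bigl\{\Lambda r,\ \sum_{z\in Z(U,\eta)}\sigma_j(z)\Bigr\}.
$$
For a good message $j$, every position of $U$ that is not weak belongs to $Z(U,\eta)$. If such a position exists, then also $R_j\le4\tau_j\le\Lambda r$. Together with (1) and Lemma 2(a), this gives
$$
\tfrac34R_j\le f_j+g_j\qquad\text{for every good }j. \tag{8}
$$

Fix $\eta$ and $\omega$, and write $\mu=\mu_\omega$ and $\theta_t=\kappa^t/T$. By (5) and concavity of the minimum, the mean of $g_j/r$ on level $t$ is at most
$$
\sum_{U\text{ of level }t}\min\Bigl\{\Lambda\theta_t,\sum_{z\in Z(U,\eta)}\mu(z)\Bigr\}
\le\frac1h+\sum_{z:\ \mu(z)>\theta_t/(h\Lambda)}\min\{\Lambda\theta_t,\mu(z)\}. \tag{9}
$$
The term $1/h$ accounts for the positions with $\mu(z)\le\theta_t/(h\Lambda)$. These contribute at most $\theta_t/h$ in each of the $1/\theta_t$ blocks.

Now sum (9) over $t$. For a position $z$ that appears on the right side, let $t^*$ be the largest level at which it appears. Then $\theta_{t^*}<h\Lambda\mu(z)$, so the total contribution of $z$ is at most
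$$
\mu(z)+\sum_{t<t^*}\Lambda\theta_t\le\mu(z)+\frac{\Lambda\theta_{t^*}}{\kappa-1}\le2\mu(z).
$$
The sum over all levels is thus at most $3$, and $\mathsf Eg_j\le3r/h$. Combining this with Step 2, (7), and (8), we obtain
$$
\mathsf ER_j\le\frac{13r}{3h}+\frac43\cdot\frac{4r}h<\frac{10r}h.
$$
∎

*Proof of Theorem 2:* Section IV-B gives the enhanced rate. With one server, $\mathscr R_0$ is the convex hull of the rate tuples of components of size at most $1$. By Lemmas 1 and 3, the average rate in $\mathscr R_{\rm split}$ is at most $10er/h<28r/h$. ∎

**Corollary 1.** *As $n\to\infty$,*
$$
\gamma(n)=\Theta\!\left(\frac{\log n}{\log\log n}\right).
$$
*The largest ratio between the symmetric rates of the two schemes, over centralized problems with $n$ messages, has the same order.*

*Proof:* The upper bound is Theorem 1(b) with $M=1$. For the lower bound, take the largest $h$ with $h^{768h}\le n$. Theorem 2 gives a problem with at most $n$ messages whose symmetric rates differ by a factor of at least $h/112$.

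To reach exactly $n$ messages, add messages that are known to all other receivers and whose receivers know all other messages. The enhanced scheme serves them through singleton composite indices, which load no other receiver. By restriction, the added messages do not help the original scheme. ∎

**Remark 1.** For a centralized problem, let $\beta_{\rm CC}$ and $\beta^{(e)}_{\rm CC}$ be the reciprocals of the two symmetric rates. Theorem 1(a) gives $\beta_{\rm CC}\le261m\,\beta^{(e)}_{\rm CC}$ whenever $m\ge2$ and $m^m\ge\beta^{(e)}_{\rm CC}$, regardless of $n$. This order is also best possible, by Theorem 2 and $\beta^{(e)}_{\rm CC}\le n$.

**Remark 2.** The inner bound in [6, Theorem 2], as stated in (11)–(14) of the arXiv version, gives each decoding configuration a separate share of each link. With one active server, a receiver that does not decode this server has rate zero in that configuration. Every other receiver satisfies (1) and has load at most the allotted share. That bound is therefore contained in $\mathscr R_{\rm split}$. By Theorem 2, it does not contain the enhanced region of [4], and it can be smaller by an unbounded factor.

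## V. Lower Bounds for the Distributed Case

### A. Enhanced versus Original Composite Coding

By Theorem 1, a gain that is polynomial in $n$ requires polynomially many active servers. The next result shows that such a gain occurs.

**Theorem 3.** *Let $q\ge16$ be a power of $4$. There is a distributed problem with $n<q^{15}$ messages and $q^5$ active servers, each of capacity $1$, with the following properties. The symmetric rate $q/2$ is achieved in $\mathscr R^{(e)}_{\rm CC}$. The average rate is at most $2\sqrt q+2$ in $\mathscr R_0$, and at most $7\sqrt q$ in $\mathscr R_{\rm split}$. In particular, the gain is at least $n^{1/30}/14$.*

*Proof:* *Construction.* In $\mathbb F_q^5$, take the $q$ directions $(1,a,a^2,a^3,a^4)$, $a\in\mathbb F_q$, and divide them into pairs. Any five of these directions are linearly independent. By a *line* we mean an affine line in one of the directions. By a *plane* we mean a coset of the span of one of the pairs. There are $Q=q^5$ points and $Q$ lines.

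Let $\Sigma_i$ be the union of the planes through point $i$. Let $A_i$ consist of the points of $\Sigma_i$ that are on no line through $i$. Relative to $i$, there are three kinds of lines.

- A line through $i$ does not meet $A_i$.
- A *crossing line* lies in a plane through $i$ but misses $i$. It has exactly one point $j$ outside $A_i$, namely its intersection with the line through $i$ in the paired direction. It is determined by $j$, and we denote it by $\ell_i(j)$.
- Any other line meets $\Sigma_i$ in at most one point.

To verify the last assertion, suppose that a line contains distinct points $i+u$ and $i+u'$ of $\Sigma_i$. The equation saying that $u-u'$ is parallel to the line involves at most five directions, so we may compare coefficients. If $u$ and $u'$ lie in the span of the same pair, the line lies in the corresponding plane through $i$. Otherwise, both are nonzero and involve disjoint pairs, and their difference cannot be parallel to a single direction.

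Identify the set of lines with $\mathbb F_Q$. Take one copy of this problem for each of the $Q(Q-1)$ affine permutations $\pi$ of $\mathbb F_Q$. Every receiver also knows all messages of the other copies. For each $x\in\mathbb F_Q$, a server of capacity $1$ stores the points of the line $\pi(x)$ in copy $\pi$, for every $\pi$. Then $n=Q^2(Q-1)<q^{15}$.

*Enhanced rate.* Use one component for each pair of directions. In every copy, it gives composite rate $1$ to each line in these two directions, at the server that stores the line. Receiver $i$ decodes the line through $i$ in the first direction.

This line is usable by $i$, and so is $\ell_i(j)$ for each of its other points $j$. Hence (1) holds with all message rates equal to $1$. Summed over the $q/2$ components, each receiver has load at most $1$ at each server, since only its own copy contributes.

*Rate of a single component.* Consider a component, scaled so that its sizes $s_x$ at the $Q$ active servers sum to $Q$. Call server $x$ *strong* if $s_x>\sqrt q$. There are fewer than $Q/\sqrt q$ strong servers, and hence at most $(Q-1)/\sqrt q$.

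Restrict the component to one copy $\pi$. Each server now corresponds to a line, which we call strong if the server is strong. Let $\nu(\ell)$ be the number of strong lines among the $q$ lines in the paired direction that meet $\ell$.

Start with the set $V$ of all points, and repeat the following step until $V$ is empty. Choose $i\in V$, let $X$ be the set of points $j$ for which $\ell_i(j)$ is defined and strong, and remove from $V$ the set
$$
L=(D_i\cap V)\setminus X,
$$
which contains $i$. By (1), $R(L)$ is at most the total rate of the composite indices that are usable by $i$ and meet $L$. Those belonging to crossing lines contribute at most $\sqrt q\,|L|$, since such a line is $\ell_i(j)$ for some $j\in L$ and is not strong. Charge each of the other indices once.

A charged index $K$ on a line $\ell$ loses at least one of its points in $V$. Its remaining points in $V$ lie in $A_i\cup X\subseteq\Sigma_i$. There are at most $\nu(\ell)$ of them if $\ell$ passes through $i$, and at most one otherwise. So the index is charged at most $2+\nu(\ell)$ times in all. The sum-rate of copy $\pi$ is therefore at most
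$$
\sqrt q\,Q+\sum_xs_x\bigl(2+\nu(\pi(x))\bigr). \tag{10}
$$

Now choose $\pi$ uniformly. Given $\pi(x)=\ell$, the server of any other line is uniform among the remaining $Q-1$ servers. Hence $\mathsf E\,\nu(\pi(x))\le\sqrt q$, and (10) bounds the average rate by $2\sqrt q+2$.

The sizes of the components of a tuple in $\mathscr R_0$ sum to at most $Q$. By scaling and adding, the same bound holds throughout $\mathscr R_0$. Lemma 1 then gives the bound $e(2\sqrt q+2)\le7\sqrt q$ for $\mathscr R_{\rm split}$. ∎

### B. Fractional versus All-server Composite Coding

The fractional scheme of [4, Section IV-B] divides the link capacities among groups of servers. Each group applies the enhanced all-server scheme to the messages that it stores, and only the receivers of those messages are subject to its load constraints.

**Corollary 2.** *For infinitely many $n$, there is a distributed problem with $n$ messages on which the symmetric rate of the fractional scheme is at least $n^{1/30}/5$ times that of the enhanced all-server scheme.*

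*Proof:* Add one message to the problem of Theorem 3, so that $n\le q^{15}$. Its receiver has no side information, and all other receivers know it. It is stored only at a new server of capacity $q/2$, which stores nothing else. Taking the old servers as one group and the new server as another, the fractional scheme achieves the symmetric rate $q/2$.

In the all-server scheme, the load on the new receiver equals the size at every server. The rates of the old messages therefore lie in the region $\mathscr R_0$ of the old problem. By Theorem 3, the symmetric rate is at most $2\sqrt q+2\le\frac52\sqrt q$. The ratio is at least $\sqrt q/5\ge n^{1/30}/5$. ∎

Two questions remain open. With no restriction on the number of servers, the largest gain lies between $\Omega(n^{1/30})$ and $n$, and we do not know its exponent. We also do not know whether the enhanced scheme can have a polynomial advantage over the schemes with cooperative compression in [5], [6].
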